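# Variance minimizing softmax bandits with tied arms: switching law and realized variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The variance minimizing bandit of Turinici draws two rewards from the selected arm and feeds half their squared difference to a softmax policy gradient. It never sees the means of the arms. We ask whether the rewards it collects still have minimal variance when $m\ge2$ of the $k$ arms share the smallest variance, since mixing arms with different means adds variance. We prove that the algorithm's own noise breaks the tie, but never permanently. On the time scale $\log\log t$, the selected arm converges to a Markov chain that jumps between any two optimal arms at rate $1/k$, for every constant learning rate. The empirical variance of the rewards therefore tends to the minimum in probability, but not almost surely when the tied means differ. We compute its limit points and its exact averaged excess, as well as the cumulative between-arm variance of the policy. The switching law also holds for risk-aware and classical gradient bandits.

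## 1 Introduction

A learner who maximizes the mean reward of a Multi-Armed Bandit (MAB) can ignore ties, because any mixture of optimal arms is optimal. A learner who minimizes variance cannot. Alternating between two equally safe arms with different means produces rewards more variable than those of either arm. Such ties are common: if rewards are arm-dependent means plus noise of a common law, as in the testbed of [10], then all arms have the same variance.

Turinici [11] proposed a softmax policy gradient that targets the variance within each arm, and proved convergence for distinct variances. The updates use only the difference of two rewards from the same arm, so nothing in them penalizes mixing. This leads to our question: *when several arms have the minimal variance $\sigma_\star^2$, what is the variance of the rewards that the algorithm actually collects?*

Let $\mathcal A^\star$ be the set of these $m$ arms, $\mu_a$ their means and $\bar\mu$ the average of these means. Let $\widehat V_T$ be the empirical variance of the rewards after $T$ steps. We show that the algorithm plays essentially one arm at a time, and replaces it about $\frac{m-1}{k}\log\log T$ times up to step $T$. As a result $\widehat V_T\to\sigma_\star^2$ in probability, while almost surely

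$$\limsup_{T\to\infty}\widehat V_T=\sigma_\star^2+\frac14\max_{a,b\in\mathcal A^\star}(\mu_a-\mu_b)^2 .$$

On logarithmic average, the excess $\widehat V_T-\sigma_\star^2$ is $\sum_{a\in\mathcal A^\star}(\mu_a-\bar\mu)^2/(k\log T)$. The learning rate appears in none of these formulas.

Related work is reviewed below. Section 2 fixes the model, Section 3 contains the results and proofs, Section 4 gives examples and Section 5 concludes.

### 1.1 Brief literature review

**Risk-aware bandits.** Sani, Lazaric and Munos [9] judge an algorithm by the empirical mean-variance of its rewards, and call the between-arm contribution *exploration risk*. They observe that their algorithm MV-LCB can keep a constant excess variance under ties. Their explore-then-commit method, which knows the horizon, has excess $O(T^{-1/3})$. The behavior of UCB and Thompson sampling on tied arms is studied in [4]. Our results place the softmax bandit between the two methods of [9]: its excess vanishes, but only logarithmically.

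**Convergence of gradient bandits.** For bounded rewards without ties, Mei et al. proved almost sure convergence for small constant learning rates [6] and then for all of them [7]. Expected regret is studied in [1,3,5]. Lattimore [5] shows, in a diffusion model, that the algorithm can pick one of two nearly tied arms at random.

The closest work is that of Robertson et al. [8]. They allow ties, prove that the total probability of the optimal arms tends to one, and point out that the policy itself need not converge. We determine how this probability is shared among the optimal arms and how it moves between them. To our knowledge, neither was known.

Two ideas below come from this literature. One is the comparison of accumulated drift with accumulated noise [6,7]. The other is the use of the conserved sum of the preferences to bound each of them from below (see, e.g., [3]); we need such a bound with the sharp constant $1/k$. Decorrelation between times $T$ and $T^u$ is also known for Sinai's random walk [2], although we use no result from that theory.

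## 2 Softmax policy gradient bandit with tied arms

### 2.1 Variance minimizing bandit

Arm $a\in\{1,\dots,k\}$ has reward $R(a)$ with mean $\mu_a$ and variance $\sigma_a^2$. The preferences $H_t\in\mathbb R^k$ define the policy $\Pi_t(a)=e^{H_t(a)}/\sum_b e^{H_t(b)}$.

At step $t$, Algorithm 1 of [11] samples $A_t\sim\Pi_t$ and draws two independent rewards $R_t,R_t'$ from that arm. It forms the cost $\mathcal R_t=\frac12(R_t-R_t')^2$ and sets

$$H_{t+1}=H_t-\rho\,(\mathcal R_t-\bar{\mathcal R}_t)(e_{A_t}-\Pi_t).\tag{1}$$

Here $e_a$ is the $a$-th unit vector, $\rho>0$ is constant, and $\bar{\mathcal R}_t=t^{-1}\sum_{s<t}\mathcal R_s$ is the baseline. The initial vector $H_1$ is arbitrary and deterministic. The update conserves $\sum_aH_t(a)$, which we normalize to $0$.

The reward of an arm sampled from a distribution $\pi$ has variance

$$V(\pi)=\sum_a\pi(a)\sigma_a^2+V_{\rm mix}(\pi),\qquad V_{\rm mix}(\pi)=\sum_{a<b}\pi(a)\pi(b)(\mu_a-\mu_b)^2.\tag{2}$$

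We study $V_{\rm mix}(\Pi_t)$ and the empirical variance $\widehat V_T$ of the $2T$ rewards $R_1,R_1',\dots,R_T,R_T'$.

*Remark 1.* Remark 1 of [11] suggests minimizing $V$ by sampling a separate arm for each reward. However, $e_a$ is a strict local minimum of $V$ whenever $\sigma_a^2<\sigma_b^2+(\mu_a-\mu_b)^2$ for all $b\ne a$. This can hold for the arm of largest variance. We therefore leave the algorithm unchanged.

### 2.2 Risk-aware formulation

Let $\mathcal F_t$ be the history before $A_t$ is drawn, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. We analyze (1) under the following assumptions.

* **(H1)** Given $\mathcal F_t$ and $A_t=a$, the cost has a fixed law with mean $c_a$, variance $v_a>0$ and a finite moment of some order $p>2$.
* **(H2)** The baseline $\bar{\mathcal R}_t$ is $\mathcal F_t$-measurable, and $\sup_t|\bar{\mathcal R}_t|<\infty$ almost surely (a.s.).
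* **(H3)** The set $\mathcal A^\star$ of arms attaining $c^\star=\min_ac_a$ has $m\ge2$ elements.

This framework covers the mini-batch mean-variance cost of Algorithm 2 in [11], and the classical cost $\mathcal R_t=-R_t$. The running average satisfies (H2) by the law of large numbers.

Fix $\delta\in(0,1/8)$ with $p(1-4\delta)>2$, and put

$$\gamma=1-4\delta,\qquad\beta=1-3\delta,\qquad L_t=\log(t+2),\qquad q_t=1-\max_a\Pi_t(a).$$

Call a time $t$ **settled** if $q_t\le\exp(-L_t+L_t^\beta)$. The **incumbent** $I_t$ is the most probable arm at the last settled time up to $t$. Ties are broken by index, and $I_t=1$ before the first settled time. Lemma 3 shows that the incumbent is the arm actually played, except on a vanishing fraction of steps.

Let $\tau_1<\tau_2<\cdots$ be the times $t$ with $I_t\ne I_{t-1}$. For $a\ne b$, let

$$N_{ab}(T)=\#\{t<T:\ I_t=a,\ I_{t+1}=b\}.$$

## 3 Theoretical results

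Throughout, $C$ is a deterministic constant that may change from line to line. In almost sure statements, the constants in $O(\cdot)$ may be random but do not depend on time. We use three standard facts [12, Ch. 12].

* **(F1)** Nonnegative adapted variables with a.s. summable conditional means are a.s. summable.
* **(F2)** A square integrable martingale with predictable quadratic variation $\Lambda_t$ is a.s. $o(\Lambda_t)+O(1)$.
* **(F3)** If martingale differences $d_t$ satisfy $\sum_t\mathbb E d_t^2/b_t^2<\infty$ with $b_t\uparrow\infty$, then $\sum_{s<t}d_s=o(b_t)$ a.s.

**Reduction to a bounded baseline.** Run the algorithm with the same random inputs, but set the baseline to $0$ from the first time its absolute value exceeds $n$. By (H2), the two runs coincide with probability tending to one as $n\to\infty$. Almost sure statements and limits in probability or in law therefore transfer between them. In the lemmas and proofs, we assume that the baseline is bounded by a deterministic constant.

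### 3.1 Size of the preferences

Put

$$\xi_t=H_{t+1}-H_t,\qquad D_t=\mathbb E_t\xi_t,\qquad \eta_t=\xi_t-D_t,\qquad M_T=\sum_{t<T}\eta_t .$$

Then $D_t(a)=\rho\,\Pi_t(a)\sum_b\Pi_t(b)(c_b-c_a)$. For $1\le r\le p$,

$$\mathbb E_t|\xi_t(a)|^r\le C\,\Pi_t(a)(1-\Pi_t(a))\le Cq_t,\qquad \mathbb E_t\|\eta_t\|^2\ge q_t/C.\tag{3}$$

The upper bound follows directly from (1). For the lower bound, conditioning on $A_t$ gives $\mathbb E_t\|\eta_t\|^2\ge\rho^2(\min_av_a)(1-\|\Pi_t\|^2)$.

Let $w_t=\sum_{a<b}\Pi_t(a)\Pi_t(b)(c_a-c_b)^2$ be the variance of $c$ under $\Pi_t$, and let $W_T=\sum_{t<T}w_t$. Then

$$\|D_t\|\le Cw_t,\qquad\langle c,D_t\rangle=-\rho w_t,\qquad\mathbb E_t\langle c,\xi_t\rangle^2\le Cw_t.\tag{4}$$

Since the preferences sum to zero,

$$\Pi_t(a)=e^{H_t(a)}\Big(\prod_b\Pi_t(b)\Big)^{1/k}\le e^{H_t(a)}q_t^{1-1/k}.\tag{5}$$

**Lemma 1.** *We have $\mathbb E\sum_{t<T}q_t\le CL_T^2$ and $\mathbb EW_T\le CL_T$. The family $(\|H_T\|^2+W_T^2+\|M_T\|^2)/L_T^2$ is uniformly integrable.*

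*Proof.* Write $L=L_T$ and $Q=\mathbb E\sum_{t<T}q_t$. By (4),

$$\rho W_T=\langle c,M_T\rangle-\langle c,H_T-H_1\rangle,\qquad \mathbb E\langle c,M_T\rangle^2\le C\,\mathbb EW_T,\qquad \|M_T\|\le C(1+\|H_T\|+W_T).\tag{6}$$

The first two relations give $\mathbb EW_T^2\le C(1+\mathbb E\|H_T\|^2)$. The third, with (3), then gives

$$Q\le C\,\mathbb E\|M_T\|^2\le C(1+\mathbb E\|H_T\|^2).$$

Let $f(h)=((-h-2L)^+)^2$ and $F_T=\sum_af(H_T(a))$. The preferences sum to zero, so $\|H_T\|^2\le C(L^2+F_T)$. Consider one step $\xi=\xi_t(a)$ from $h=H_t(a)$.

* If $h\le-L$, then $f(h+\xi)-f(h)\le2|h||\xi|+\xi^2$. By (3) and (5), the conditional mean of this bound is at most $C(1+|h|)e^h\le CLe^{-L}$.
* If $h>-L$, then $f(h+\xi)\le\xi^2\mathbf 1\{|\xi|>L\}$. This has conditional mean at most $Cq_tL^{2-p}$.

Summing over $t<T$ gives $\mathbb EF_T\le CL+CQL^{2-p}$, and hence $Q\le CL^2+CQL^{2-p}$. As $p>2$ and $Q\le T$, we obtain $Q\le CL^2$. It follows that $\mathbb EF_T=o(L^2)$ and $\mathbb EW_T\le CL$.

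Finally, by (6), the family in the statement is bounded by $C+C(F_T+\langle c,M_T\rangle^2)/L^2$. The last term tends to zero in mean, which proves uniform integrability. ∎

Summing over the blocks $2^n\le L_t<2^{n+1}$, and using $2\gamma>1$, we get

$$\sum_t\frac{\mathbb Eq_t}{L_t^2(1+\log L_t)^2}<\infty,\qquad\sum_t\frac{\mathbb Ew_t}{L_t^{2\gamma}}<\infty.\tag{7}$$

Now define

$$y_t(a)=H_t(a)+L_t/k,\qquad x_t=y_t/L_t,$$

so that $\sum_ax_t(a)=1$. The next lemma shows that $x_t$ approaches the simplex spanned by the optimal arms.

**Lemma 2.** *There is a martingale $M'$ with $\|M'_{t+1}-M'_t\|\le2L_t^\gamma$ such that, almost surely:*

1. *$\|\xi_t\|+\|M_t-M_t'\|=O(L_t^\gamma)$;*
2. *$y_t(a)\ge-O(L_t^\gamma)$ for every arm $a$;*
3. *$y_t(b)=O(L_t^\gamma)$ for every $b\notin\mathcal A^\star$. In particular $\Pi_t(\mathcal A^\star)\to1$.*

*Proof.* *Item 1.* Let $\xi_t''=\xi_t\mathbf 1\{\|\xi_t\|>L_t^\gamma\}$, and let $M'$ be the compensated sum of $\xi_t-\xi''_t$. By (3), $\mathbb E\|\xi''_t\|/L_t^\gamma\le C\,\mathbb Eq_t/L_t^{\gamma p}$, which is summable by (7). Thus

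$$\sum_t\big(\|\xi_t''\|+\mathbb E_t\|\xi_t''\|\big)/L_t^\gamma<\infty\quad\text{a.s.}$$

The claim follows because $L_t$ increases.

*Item 2.* When $y_t(a)\le-L_t^\gamma$, (3) and (5) give

$$\mathbb E_t|\xi_t(a)|\le Ce^{-L_t^\gamma}e^{-L_t/k}q_t^{1-1/k}\le Ce^{-L_t^\gamma}(e^{-L_t}+q_t).$$

The right side has summable expectations. So the total variation of $H(a)$ over these steps is a.s. finite. Going back to the last time $s\le t$ with $y_s(a)>-L_s^\gamma$, or to $s=1$ if there is none, we find $y_t(a)\ge-L_s^\gamma-|\xi_s(a)|-O(1)$. Item 1 completes the argument.

We record a consequence. All coordinates of $y_t$ are at most $L_t+O(L_t^\gamma)$. If $a$ is the most probable arm and $b\ne a$, then $\Pi_t(b)/\Pi_t(a)\le kq_t$. Hence

$$y_t(b)\le L_t+\log q_t+O(L_t^\gamma).\tag{8}$$

*Item 3.* Assume $m<k$, and let $\Delta=\min_{b\notin\mathcal A^\star}(c_b-c^\star)$. Put $Y_t=\sum_{a\in\mathcal A^\star}H_t(a)$ and $u_t=\Pi_t(\mathcal A^\star)(1-\Pi_t(\mathcal A^\star))$. The increment of $Y_t$ has conditional mean at least $\rho\Delta u_t$ and conditional variance at most $Cu_t$. By (F2), $Y_t$ is a.s. bounded below.

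By (7), $\sum_tq_t/L_t^3<\infty$ a.s. So for large $n$, the block $[2^n,2^{n+1})$ contains a time $s_n$ with $\log q_{s_n}\le-L_{s_n}+L_{s_n}^\gamma$. By (8) and item 2, all coordinates of $y_{s_n}$ except the largest are $O(L_{s_n}^\gamma)$. If the largest belonged to a suboptimal arm, we would have $Y_{s_n}=-mL_{s_n}/k+O(L_{s_n}^\gamma)$. This is impossible for large $n$, so item 3 holds along $(s_n)$.

Let $G=\{t:\langle\Pi_t,c\rangle\le c^\star+\Delta/2\}$. For $t\in G$ and $b\notin\mathcal A^\star$, we have $D_t(b)\le0$ and $\Pi_t(b)\le4w_t/\Delta^2$. By (3), (7) and (F3),

$$\sum_{s<t,\ s\in G}\eta_s(b)=o(L_t^\gamma).$$

Hence there is a finite random $K$ with the following property. If $s_n\le t\le s_{n+1}$ and $[s_n,t)\subset G$, then $y_t(b)\le KL_t^\gamma$ for all $b\notin\mathcal A^\star$. By (5), this bound implies $\Pi_t(b)\le\exp(KL_t^\gamma-L_t/k)$, and so $t\in G$ once $n$ is large. Induction on $t$ proves item 3. ∎

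**Lemma 3.** *Almost surely:*

1. *We have $\sum_{t\ \rm unsettled}L_t^2/t<\infty$. For large $t$, the interval $[t,2t]$ contains a settled time and $I_t\in\mathcal A^\star$. At settled times, $y_t=L_te_{I_t}+O(L_t^\beta)$.*
2. *For $b\in\mathcal A^\star$, the sum of $|D_t(b)|$ over all times that are unsettled or satisfy $I_t\ne b$ is finite.*
3. *$\#\{t\le T:A_t\ne I_t\}=O(T/L_T^2)$.*

*Proof.* *Item 1.* At unsettled times $e^{-L_t}\le q_te^{-L_t^\beta}$, so the series converges by (7). Thus only finitely many intervals $[t,2t]$ are entirely unsettled. The remaining claims follow from (8) and Lemma 2.

*Item 2.* We have $0\le D_t(b)\le C\,\Pi_t(b)(1-\Pi_t(\mathcal A^\star))$. At a large settled time with $I_t\ne b$, this is at most $Cq_t^2\le Cq_t\exp(-L_t+L_t^\beta)$. At an unsettled time, (5) and Lemma 2(3) give

$$1-\Pi_t(\mathcal A^\star)\le e^{O(L_t^\gamma)}q_t\,(e^{L_t}q_t)^{-1/k}\le q_t\exp\big(O(L_t^\gamma)-L_t^\beta/k\big).$$

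Both bounds are summable by (7), since $\beta>\gamma$.

*Item 3.* We have $\mathbb P(A_t\ne I_t\mid\mathcal F_t)\le q_t+\mathbf 1\{t\text{ unsettled}\}$. By item 1, (7) and (F1), $\sum_t\mathbf 1\{A_t\ne I_t\}L_t^2/t<\infty$. Kronecker's lemma concludes. ∎

### 3.2 The switching law

Lemma 2 suggests the mechanism. The preference of an optimal arm other than the incumbent is nearly a martingale, and it stays above a floor at $-L_t/k$. When $L_t$ grows by $dL$, the floor drops by $dL/k$. To replace the incumbent, the preference must climb by $L_t$. A fair game does this with probability $dL/(kL_t)$. The next two propositions make this precise.

**Proposition 1.** *Assume (H1)–(H3). For every $\rho>0$ and all distinct $a,b\in\mathcal A^\star$,*

$$\lim_{T\to\infty}\frac{N_{ab}(T)}{\log\log T}=\frac1{km}\quad\text{a.s.}$$

*In particular $(\log\log\tau_j)/j\to k/(m-1)$ a.s.*

*Proof.* Let $\theta_t=1-L_t/L_{t+1}$. Then $\theta_t\sim1/(tL_t)$ and $\sum_{t<T}\theta_t=\log L_T+O(1)$. From the definition of $x_t$,

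$$x_{t+1}(b)-x_t(b)=\frac{\eta_t(b)}{L_{t+1}}+\frac{\theta_t}k+\frac{D_t(b)}{L_{t+1}}-\theta_tx_t(b).$$

Multiply by $\mathbf 1\{I_t=a\}$ and sum over $t<T$.

The last two terms give absolutely convergent series by Lemma 3. For the last one, note that $x_t$ is a.s. bounded, and that $x_t(b)=O(L_t^{\beta-1})$ at settled times with $I_t=a$.

Sum the left side by parts. This gives $x_T(b)\mathbf 1\{I_T=a\}$, a constant, and one term

$$\big(\mathbf 1\{I_{\tau_j-1}=a\}-\mathbf 1\{I_{\tau_j}=a\}\big)\,x_{\tau_j}(b)$$

for each $\tau_j\le T$. Since $\tau_j$ is settled, this term equals $\mathbf 1\{I_{\tau_j-1}=a,\ I_{\tau_j}=b\}+O(L_{\tau_j}^{\beta-1})$. Therefore

$$N_{ab}(T)=\frac1k\Theta_a(T)+Z_{ab}(T)-x_T(b)\mathbf 1\{I_T=a\}+\mathcal E_{ab}(T),\tag{9}$$

where

$$\Theta_a(T)=\sum_{t<T}\theta_t\mathbf 1\{I_t=a\},\qquad Z_{ab}(T)=\sum_{t<T}\mathbf 1\{I_t=a\}\frac{\eta_t(b)}{L_{t+1}}.$$

The error $\mathcal E_{ab}(T)$ is an a.s. convergent sequence plus $\sum_{\tau_j\le T}\epsilon_j$, where $\epsilon_j=O(L_{\tau_j}^{\beta-1})$.

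By (3), (7) and (F3), $Z_{ab}(T)=o(\log L_T)$. Let $N(T)$ be the total number of changes of incumbent up to $T$. Then $\mathcal E_{ab}(T)=o(N(T))+O(1)$. Only finitely many changes involve suboptimal arms, so summing (9) over optimal pairs gives $N(T)=O(\log L_T)$. Hence

$$N_{ab}(T)=\Theta_a(T)/k+o(\log L_T).$$

The numbers of entries to $a$ and exits from $a$ differ by at most one. It follows that

$$(m-1)\Theta_a(T)=\sum_{b\in\mathcal A^\star\setminus\{a\}}\Theta_b(T)+o(\log L_T).$$

Also $\sum_{b\in\mathcal A^\star}\Theta_b(T)=\log L_T+O(1)$. Thus $\Theta_a(T)\sim(\log L_T)/m$, which proves the proposition. ∎

In particular $L_{\tau_j}\ge e^j$ for large $j$, and so $\mathcal E_{ab}(T)$ converges a.s.

**Lemma 4.** *Almost surely $\tau_{j+1}/\tau_j\to\infty$. As $T\to\infty$, both $x_T-e_{I_T}$ and $T^{-1}\max\{\tau_j:\tau_j\le T\}$ tend to $0$ in probability, where $\max\emptyset=0$.*

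*Proof.* Let $\mathcal B_s$ be the event that, for some arm $b$, the process $M'_t(b)-M'_s(b)$, $s\le t\le sL_s$, enters $[L_s^{1-\delta},\infty)$ without first entering $(-\infty,-L_s^{1-2\delta}]$. Its increments on this window are at most $CL_s^\gamma$. Optional stopping gives

$$\mathbb P(\mathcal B_s\mid\mathcal F_s)\le CL_s^{-\delta}.\tag{10}$$

The same bound then holds at stopping times.

We claim that a.s., for every large settled $s$ at which $\mathcal B_s$ fails,

$$I_t=I_s\quad\text{and}\quad x_t=e_{I_s}+O(L_s^{-\delta})\qquad(s\le t\le sL_s).\tag{11}$$

Suppose the incumbent is $I_s$ on $[s,t)$, and let $b\in\mathcal A^\star\setminus\{I_s\}$. Lemmas 2(1) and 3 give

$$y_r(b)=M'_r(b)-M'_s(b)+O(L_s^\beta)\qquad(s\le r\le t).$$

By Lemma 2(2), the martingale has stayed above $-O(L_s^\beta)$, and so above its lower barrier. As $\mathcal B_s$ fails, it has not reached the upper barrier either. Thus $|y_t(b)|\le2L_s^{1-\delta}$. Suboptimal arms are covered by Lemma 2(3). So $I_s$ is still the most probable arm at time $t$, and (11) follows by induction.

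By (10), $\mathbb P(\mathcal B_{\tau_j},\ L_{\tau_j}\ge e^j)\le Ce^{-\delta j}$. The Borel–Cantelli lemma and (11) give $\tau_{j+1}>\tau_jL_{\tau_j}$ for large $j$.

For the other claims, let $s$ be the first settled time after $T/\sqrt{L_T}$. By Lemma 3(1), a.s. $s=o(T)$ and $T\le sL_s$ for large $T$. Since $\mathbb P(\mathcal B_s)\to0$, (11) concludes. ∎

**Proposition 2.** *Assume (H1)–(H3). Let $(X_v)_{v\in\mathbb R}$ be the stationary Markov chain on $\mathcal A^\star$ that jumps from each state to each other state at rate $1/k$. For every $\rho>0$ and $0<u_1<\dots<u_n$,*

$$\big(\Pi_{\lfloor T^{u_1}\rfloor},\dots,\Pi_{\lfloor T^{u_n}\rfloor}\big)\longrightarrow\big(e_{X_{\log u_1}},\dots,e_{X_{\log u_n}}\big)\quad\text{in law as }T\to\infty.$$

*In particular $\mathbb P(A_T=a)\to1/m$ for every $a\in\mathcal A^\star$, and for $u>1$,*

$$\mathbb P\big(A_T=A_{\lfloor T^u\rfloor}\big)\longrightarrow\frac1m+\Big(1-\frac1m\Big)u^{-m/k}.\tag{12}$$

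*Proof.* Lemma 4 implies $\Pi_T-e_{I_T}\to0$ in probability, so it suffices to treat the incumbents. Fix $a\in\mathcal A^\star$ and $u>1$. Counting entries to $a$ and exits from $a$ with (9), we get for $S\le t\le S^u$

$$\mathbf 1\{I_t=a\}-\mathbf 1\{I_S=a\}=\frac1k\sum_{S\le s<t}\big(1-m\mathbf 1\{I_s=a\}\big)\theta_s+Z(t)-Z(S)+r(S,t),$$

where $Z=\sum_{b\in\mathcal A^\star\setminus\{a\}}(Z_{ba}-Z_{ab})$ is a martingale.

The remainder $r(S,t)$ tends to $0$ in probability as $S\to\infty$, uniformly in $t$. Indeed, the errors $\mathcal E$ converge a.s., the incumbent is eventually optimal, and the terms containing $x$ in (9) vanish by Lemma 4.

All other terms of the identity have bounded second moments, because $\mathbb E(Z(t)-Z(S))^2\le CL_t^2/L_S^2$ by (3) and Lemma 1. The same is then true of $r(S,t)$. Hence $\sup_{S\le t\le S^u}\mathbb E|r(S,t)|\to0$.

Put $g_t=\mathbb P(I_t=a\mid\mathcal F_S)-1/m$. Conditioning on $\mathcal F_S$ gives

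$$g_t=g_S-\frac mk\sum_{S\le s<t}\theta_sg_s+\mathbb E[r(S,t)\mid\mathcal F_S].$$

On this range $\sum\theta_s$ is bounded, and $\prod_{S\le s<t}(1-m\theta_s/k)=(L_S/L_t)^{m/k}+o(1)$. The discrete Gronwall inequality yields

$$\sup_{S\le t\le S^u}\mathbb E\big|g_t-(L_S/L_t)^{m/k}g_S\big|\longrightarrow0.\tag{13}$$

This is the transition function of $X$ over a time $\log(L_t/L_S)$.

Taking $t=T$ and $S=\lceil T^\varepsilon\rceil$ gives $\limsup_T|\mathbb P(I_T=a)-1/m|\le\varepsilon^{m/k}$ for every $\varepsilon\in(0,1)$. So the limiting marginal is uniform. Successive conditioning with (13) gives the joint laws. ∎

### 3.3 Cumulative mixing of the policy

The switching law depends on neither $\rho$ nor the $v_a$. The total amount of mixing depends on both.

**Proposition 3.** *Assume (H1)–(H3). Suppose also that the baseline is bounded by a deterministic constant and tends a.s. to $c^\star$. Then, for $a\ne b$,*

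$$\lim_{T\to\infty}\frac1{\log^2T}\,\mathbb E\sum_{t<T}\Pi_t(a)\Pi_t(b)=\begin{cases}\dfrac1{2km\rho^2}\Big(\dfrac1{v_a}+\dfrac1{v_b}\Big)&\text{if }a,b\in\mathcal A^\star,\\[2mm]0&\text{otherwise.}\end{cases}$$

*Proof.* Let $i_t$ and $j_t$ be the arms with the largest and second largest preferences. Given $K>1$, call $t$ *regular* if:

* $|\bar{\mathcal R}_t-c^\star|\le1/K$;
* both $i_t$ and $j_t$ are optimal;
* $H_t(j_t)$ is at distance more than $K$ from every other preference.

*Step 1: irregular times are negligible.* We show that for each fixed $K$,

$$\mathbb E\sum_{t<T}q_t\mathbf 1\{t\text{ irregular}\}=o(L_T^2).\tag{14}$$

Almost surely, only finitely many times satisfy $|\bar{\mathcal R}_t-c^\star|>1/K$ or $i_t\notin\mathcal A^\star$. Let $s$ be the first such time after $t_0$. By (3) and orthogonality of martingale increments,

$$\mathbb E\sum_{s\le t<T}q_t\le C\,\mathbb E\big[\|M_T\|^2\,\mathbf 1\{s<T\}\big].$$

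Since $\mathbb P(s<\infty)\to0$ as $t_0\to\infty$, the uniform integrability in Lemma 1 shows that these times contribute $o(L_T^2)$.

If $i_t$ is optimal and $j_t$ is not, then $q_t\le k^2\Pi_t(i_t)\Pi_t(j_t)\le Cw_t$. These times contribute $O(L_T)$.

For the remaining times, fix arms $i\ne j$. Put $z_t=H_t(i)-H_t(j)$ and $\psi(z)=\sqrt{1+z^2}$. The quantity $\psi(z+\zeta)-\psi(z)-\psi'(z)\zeta$ is nonnegative, and it is at least $\min(\zeta^2,1)/C_K$ when $|z|\le K$.

If $|z_t|\le K$ and $A_t=j$, then

$$|z_{t+1}-z_t|=\rho\,|\mathcal R_t-\bar{\mathcal R}_t|\,(1-\Pi_t(j)+\Pi_t(i))\ge\rho e^{-K}|\mathcal R_t-\bar{\mathcal R}_t|.$$

Because $v_j>0$, we have $\inf_h\mathbb E[\min((\mathcal R_t-h)^2,1)\mid A_t=j]>0$. Summing the increments of $\psi(z_t)$ therefore gives

$$\mathbb E\sum_{t<T}\Pi_t(j)\mathbf 1\{|z_t|\le K\}\le C_K\big(\mathbb E\psi(z_T)+\mathbb EW_T\big)=O(L_T).$$

As $q_t\le k\Pi_t(j_t)$, this proves (14).

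Write $\varepsilon_K$ for deterministic quantities tending to $0$ as $K\to\infty$. Call an error *negligible* if its absolute value is at most $Cq_t$ at all times and, for every $K$, at most $\varepsilon_Kq_t$ at regular times. By (14) and Lemma 1, its expected sum over $t<T$ is $o(L_T^2)$.

At a regular time, $q_t\le ke^{-K}$, and every arm outside $\{i_t,j_t\}$ has probability at most $e^{-K}q_t$. Hence

$$\mathbb E\sum_{t<T}\Pi_t(a)\Pi_t(b)=J_{ab}+J_{ba}+o(L_T^2),\qquad J_{ab}=\mathbb E\sum_{t<T}\Pi_t(b)\mathbf 1\{i_t=a,\ j_t=b\}.$$

If $a$ or $b$ is suboptimal, (14) finishes the proof. From now on both are optimal.

*Step 2: a test function.* Let

$$\phi(y)=\tfrac14\Big[y(a)\big(y(a)+y(b)\big)-\big((y(a)-y(b))^+\big)^2\Big].$$

This function is homogeneous of degree two, has a Lipschitz gradient, and vanishes at every $e_i$. Its Taylor remainder $r_t(\xi)=\phi(y_t+\xi)-\phi(y_t)-\langle\nabla\phi(y_t),\xi\rangle$ satisfies

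$$|r_t(\xi)-r_t(\xi')|\le C\|\xi-\xi'\|\,(\|\xi\|+\|\xi'\|).$$

If adding $\xi$ does not change the sign of $y_t(a)-y_t(b)$, then

$$r_t(\xi)=\begin{cases}\frac14\xi(b)\big(3\xi(a)-\xi(b)\big)&\text{if }y_t(a)>y_t(b),\\[1mm]\frac14\xi(a)\big(\xi(a)+\xi(b)\big)&\text{if }y_t(a)<y_t(b).\end{cases}\tag{15}$$

At a regular time, set $\zeta_t=-\rho(\mathcal R_t-c^\star)\mathbf 1\{A_t=j_t\}$ and $\xi_t^\circ=\zeta_t(e_{j_t}-e_{i_t})$. Separating the cases $A_t=i_t$, $A_t=j_t$ and all others gives

$$\mathbb E_t\|\xi_t-\xi_t^\circ\|^2\le C(e^{-K}+K^{-2})q_t .$$

If neither $a$ nor $b$ belongs to $\{i_t,j_t\}$, then $r_t(\xi^\circ_t)=0$. Otherwise $|y_t(a)-y_t(b)|>K$, so (15) applies whenever $|\zeta_t|\le K/2$. It gives $r_t(\xi_t^\circ)=-\zeta_t^2$ if $(i_t,j_t)=(a,b)$, and $0$ in every other case. Moreover $\mathbb E_t[\zeta_t^2\mathbf 1\{|\zeta_t|>K/2\}]\le\varepsilon_Kq_t$.

By the Cauchy–Schwarz inequality, $\mathbb E_tr_t(\xi_t)$ thus equals $-\rho^2v_b\Pi_t(b)\mathbf 1\{i_t=a,\ j_t=b\}$ up to a negligible error. Consequently

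$$\mathbb E\sum_{t<T}r_t(\xi_t)=-\rho^2v_bJ_{ab}+o(L_T^2).\tag{16}$$

*Step 3: summing the increments of $\phi$.* The vector $y_{t+1}$ is obtained from $y_t+\xi_t$ by adding $(L_{t+1}-L_t)/k$ to every coordinate. The derivative of $\phi$ in the direction $(1,\dots,1)$ is $(3y(a)+y(b))/4$. With $U_T=\sum_{t<T}\langle\nabla\phi(y_t),D_t\rangle$, we obtain

$$\mathbb E\phi(y_T)=\mathbb EU_T+\mathbb E\sum_{t<T}r_t(\xi_t)+\sum_{t<T}\frac{L_{t+1}-L_t}{4k}\,\mathbb E\big[3y_{t+1}(a)+y_{t+1}(b)\big]+O(1).\tag{17}$$

By Lemmas 1 and 4, the left side is $L_T^2\,\mathbb E\phi(x_T)=o(L_T^2)$. Together with Proposition 2, these lemmas also give $\mathbb Ey_t(a)\sim\mathbb Ey_t(b)\sim L_t/m$. So the last sum in (17) is asymptotic to $L_T^2/(2km)$.

It remains to bound $U_T$. Euler's identity gives $\partial_i\phi(e_i)=2\phi(e_i)=0$, so $\partial_{I_t}\phi(y_t)=O(L_t^\beta)$ at settled times. With Lemma 3(2), this gives $U_T=O(L_T+L_T^\beta W_T)$ a.s. Hence $U_T/L_T^2\to0$ in probability.

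Also $|U_T|\le CW_T\max_{t\le T}\|y_t\|$. Doob's inequality, (4) and Lemma 1 give $\mathbb E\max_{t\le T}\|y_t\|^2\le CL_T^2$. Since $W_T^2/L_T^2$ is uniformly integrable, so is $U_T/L_T^2$, by the Cauchy–Schwarz inequality. Therefore $\mathbb EU_T=o(L_T^2)$.

Now (16) and (17) give $\rho^2v_bJ_{ab}\sim L_T^2/(2km)$. Exchanging $a$ and $b$ completes the proof. ∎

### 3.4 Variance minimization version

For the paired cost of Section 2.1,

$$c_a=\sigma_a^2,\qquad v_a=\tfrac12\big(\mathbb E(R(a)-\mu_a)^4+\sigma_a^4\big).$$

We can now answer the question of the introduction.

**Proposition 4.** *Run the algorithm of Section 2.1 with any $\rho>0$. Suppose that the rewards have a finite moment of some order greater than $4$, and that $m\ge2$ arms attain the minimal variance $\sigma_\star^2>0$. Then:*

1. *$\widehat V_T\to\sigma_\star^2$ in probability.*
2. *Almost surely, the set of limit points of $\widehat V_T$ is the interval*
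$$\Big[\sigma_\star^2,\ \sigma_\star^2+\tfrac14\max_{a,b\in\mathcal A^\star}(\mu_a-\mu_b)^2\Big].$$
3. *Almost surely,*
$$\frac1{\log\log T}\sum_{t\le T}\frac{\widehat V_t-\sigma_\star^2}{t}\longrightarrow\kappa:=\frac1k\sum_{a\in\mathcal A^\star}(\mu_a-\bar\mu)^2 .$$
4. *If the rewards are bounded, or if the baseline is clipped at a fixed level above $\sigma_\star^2$, then*
$$\frac1{\log^2T}\,\mathbb E\sum_{t\le T}V_{\rm mix}(\Pi_t)\longrightarrow\frac1{km\rho^2}\sum_{a,b\in\mathcal A^\star}\frac{(\mu_a-\mu_b)^2}{\mathbb E(R(b)-\mu_b)^4+\sigma_\star^4}.$$

*Proof.* Assumptions (H1)–(H3) hold. Let $\nu_t$ be the empirical distribution of $A_1,\dots,A_t$. Applying (F3) with $b_t=t^{2/3}$ to the rewards and their squares, centered given the arm, gives $\widehat V_t=V(\nu_t)+O(t^{-1/3})$ a.s.

Let $j$ be large, and suppose the incumbent changes from $a$ to $b$ at $\tau_j$. For $\tau_j\le t<\tau_{j+1}$, Lemma 3(3) gives

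$$\nu_t=\frac{\tau_j}te_a+\Big(1-\frac{\tau_j}t\Big)e_b+O\Big(\frac{\tau_{j-1}}t+\frac1{L_t^2}\Big).$$

Both arms are optimal, so by (2),

$$\widehat V_t-\sigma_\star^2=\frac{\tau_j}t\Big(1-\frac{\tau_j}t\Big)(\mu_a-\mu_b)^2+O\Big(\frac{\tau_{j-1}}t+\frac1{L_t^2}\Big).\tag{18}$$

By Lemma 4, the error term tends to $0$ a.s., and $\tau_j/t\to0$ in probability. This proves item 1.

Since $\tau_{j+1}/\tau_j\to\infty$, the ratios $\tau_j/t$ for $\tau_j\le t<\tau_{j+1}$ become dense in $[0,1]$. By Proposition 1, each ordered pair of distinct optimal arms occurs infinitely often. This proves item 2.

Divide (18) by $t$ and sum over $\tau_j\le t<\tau_{j+1}$. The result is

$$(\mu_a-\mu_b)^2\int_1^\infty u^{-2}(1-u^{-1})\,du+o(1)=\tfrac12(\mu_a-\mu_b)^2+o(1).$$

An incomplete last interval contributes $O(1)$. By Proposition 1, the limit in item 3 is therefore

$$\frac1{2km}\sum_{a,b\in\mathcal A^\star}(\mu_a-\mu_b)^2=\kappa .$$

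In item 4 the baseline is bounded. It tends to $\sigma_\star^2$ by Lemma 2(3) and (F3). The claim follows from Proposition 3 and (2). ∎

*Remark 2.* Item 3 and Fatou's lemma give

$$\limsup_{T\to\infty}\ \log T\cdot\mathbb E(\widehat V_T-\sigma_\star^2)^+\ge\kappa .$$

So if two optimal arms have different means, no fixed learning rate makes this excess decay polynomially.

*Remark 3.* Some noise is necessary. If all rewards are deterministic, every cost is zero and the policy never moves.

## 4 Examples

The values below are limits computed from Section 3. No simulations are reported.

### 4.1 Two tied arms among 2 or 10

Take two Gaussian arms with variance $1$ and means $0$ and $2$. Then $\widehat V_T\to1$ in probability, but its limit points fill $[1,2]$ almost surely, and $\kappa=1$. By (12), the same arm is played at times $T$ and $T^2$ with limiting probability $3/4$. With a clipped baseline,

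$$\mathbb E\sum_{t\le T}\big(V(\Pi_t)-1\big)\sim\frac{\log^2T}{2\rho^2}.$$

Now add eight arms of variance $4$. They are played a vanishing fraction of the time, yet they divide both the switching rate and $\kappa$ by five. The probability $3/4$ rises to $\frac12(1+2^{-1/5})\approx0.935$. Riskier arms thus make the choice among the safest arms asymptotically more stable.

### 4.2 Equal means without a variance penalty

The toy problems of [11] have centered arms, one with standard deviation $1$ and the others with standard deviation $2$. One might expect gradient noise alone to steer the classical algorithm, with $\mathcal R_t=-R_t$, toward the safer arm.

For Gaussian rewards, Proposition 2 applies with $m=k$ and shows that it does not. The safer arm is selected with limiting probability $1/2$ for two arms and $1/10$ for ten. In the limit, the classical algorithm has no preference for low variance.

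## 5 Summary and discussion

We determined how a softmax gradient bandit with constant learning rate shares its plays among tied optimal arms. It concentrates on one arm at a time, and that arm follows a Markov chain in $\log\log t$ whose law depends only on $k$ and $m$. For the variance minimizing bandit, this concentration removes the between-arm variance in probability, although the updates contain no information about the means. Each replacement of the incumbent brings that variance back for a while, which rules out almost sure convergence when the tied means differ.

The results concern exact ties and a fixed learning rate, and do not quantify how long the asymptotic regime takes to set in. The excess $\kappa/\log T$ is established on logarithmic average, not as an asymptotic formula for $\mathbb E\widehat V_T$ at each $T$. Such a formula, and an extension to variance gaps of order $1/\log T$, remain open.
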